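\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}

\title{\textbf{A short derivation of the convex hull of a mixed-integer
bilinear covering set with bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Rahman and Mahajan that describes
the convex hull of a mixed-integer bilinear covering set with bounded integer
variables. The proof writes any solution of their inequalities directly as a
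convex combination of feasible points, by expanding each pair of variables along
two neighbouring vectors in the plane. It needs no disjunctive programming and
no knowledge of extreme points. The same expansion shows that the inequalities
define facets whenever there are at least two bilinear terms, and it solves the
separation problem by a formula.
\end{abstract}

\section{Introduction}\label{Intro}

Let $r>0$, let $u=(u_1,\ldots,u_n)$ be a vector of positive integers, and
consider the set
\[
S^U=\left\{(x,y)\in\Z^n_+\times\R^n_+ : \sum_{i=1}^n x_iy_i\ge r,\ x\le u\right\}.
\]
It models the demand for one product in a trim-loss problem (Harjunkoski et al.\
\cite{Trim}). Pattern $i$ yields $x_i$ pieces of the product and is used $y_i$
times, $r$ pieces are needed, and the size of a roll limits $x_i$.

Let $S$ be the set obtained by dropping the bounds $x\le u$. Tawarmalani et al.\
\cite{TRC} described its closed convex hull by infinitely many linear
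inequalities, as an application of their theorem on orthogonal disjunctions.
Putting the bounds back afterwards does not give $\conv(S^U)$. The following
example is due to Rahman and Mahajan \cite{RM}:
\[
x_1y_1+x_2y_2\ge 20,\qquad x_1\le 5,\quad x_2\le 6. \tag{E}\label{E}
\]
The point $\omega=(x_1,y_1,x_2,y_2)=(5,1,6,\frac56)$ respects the bounds and is
the average of $(10,2,0,0)$ and $(0,0,12,\frac53)$, both in $S$. Yet it violates
$5y_1+6y_2\ge20$, which holds on $S^U$. For bilinear covering sets in which $y$
is bounded too, valid inequalities have been found by lifting (Chung et al.\
\cite{CRT}, Gu et al.\ \cite{GDR}).

The main result of Rahman and Mahajan \cite[Theorem 5 with equation (6)]{RM} is
a complete linear description of $\conv(S^U)$. Their proof, the only one known
to us, has four stages. They show that $\conv(S^U)$ is a polyhedron, using a
theorem on unions of polyhedra. They classify its $2^{n-1}\sum_i u_i$ extreme
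points. They apply the orthogonal disjunction theorem to an auxiliary set $S^L$,
after checking its four hypotheses. Finally, they identify the extreme points
created when the bounds are added to $\cl(\conv(S^L))$, and conclude by
Minkowski's resolution theorem.

In this article we prove the whole result (Theorem~\ref{Main} below) without any
of these stages and without quoting any theorem. The key observation is that, at
a given point, the left-hand side of one of the inequalities is a sum of
multipliers, and these multipliers supply the convex combination that we need.
Section~\ref{Mono} shows that coordinates can be raised inside the convex hull.
Section~\ref{Hull} finds the multipliers and proves the theorem.
Section~\ref{Sep} reads off a separation rule.

Several ingredients come from earlier work. The inequalities are those of
\cite{TRC,RM}. The set $D$ used below appears in \cite[equation (7)]{RM}, where
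its linear description rests on the theorem of \cite{TRC}. Splitting a feasible
point among its $n$ pairs of variables is the idea behind the convex extension
property of \cite{TRC}. Sets closed upwards are a classical tool (Fulkerson
\cite{Ful}), and Balas et al.\ \cite{BBPW} used them to convexify unions of
polytopes in different spaces. It is also a standard principle that monotonicity
passes to convex hulls; see Oh and Yang \cite[Lemma 14]{OY} for a downward
version. What we contribute is the direct argument.

We follow the notation of \cite{RM}. Thus $N=\{1,\ldots,n\}$, points of
$\R^{2n}$ are listed as $(x_1,y_1,\ldots,x_n,y_n)$, and $\LL(i,s,t)$ is the
point with $(x_i,y_i)=(s,t)$ and all other pairs zero. We write $\conv$, $\cone$
and $\cl$ for convex hull, conic hull and closure. A point $z$ \emph{dominates}
$z'$ if $z\ge z'$ in every coordinate.

\section{Convexification via Monotonicity}\label{Mono}

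The upper bounds are handled by the following observation.

\begin{proposition}\label{Raise}
If $(x,y)$ dominates a point $(x',y')\in\conv(S^U)$ and $x\le u$, then
$(x,y)\in\conv(S^U)$.
\end{proposition}

\begin{proof}
Overwriting $x_i$ by $u_i$ maps $S^U$ into itself, and so does adding a fixed
non-negative vector to $y$. These maps are affine, so they also map $\conv(S^U)$
into itself. By convexity, we can therefore raise the coordinate $x_i$ of a
point of $\conv(S^U)$ to any value up to $u_i$ and remain in $\conv(S^U)$. Raise
$x'_i$ to $x_i$ for $i=1,\ldots,n$ in turn, and then add $y-y'$ to $y'$.
\end{proof}

\section{On The Convex Hull of $S^U$}\label{Hull}

For $i\in N$, define the linear forms
\[
l_i^k(s,t)=\frac{s}{2k-1}+\frac{k(k-1)\,t}{r(2k-1)}\quad(k=1,\ldots,u_i),
\qquad l_i^{u_i+1}(s,t)=\frac{u_i\,t}{r}.
\]
The inequalities of Rahman and Mahajan are
\[
\sum_{i\in N}l_i^{k_i}(x_i,y_i)\ge1,\qquad
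(k_1,\ldots,k_n)\in\prod_{i\in N}\{1,\ldots,u_i+1\}. \tag{F}\label{F}
\]
We relate them to $S^U$ through the sets
\[
V=\left\{\LL\left(i,p,\frac rp\right): i\in N,\ p=1,\ldots,u_i\right\}\subseteq S^U
\qquad\text{and}\qquad D=\conv(V)+\R^{2n}_+ .
\]
Thus $D$ is the convex set of all points that dominate a point of $\conv(V)$.

\subsection{The Inequality Description of $D$}

For $i\in N$, consider the following vectors in the plane (Figure~\ref{Fig}):
\[
v_i^0=(0,1),\qquad v_i^p=\left(p,\frac rp\right)\quad(p=1,\ldots,u_i),\qquad
v_i^{u_i+1}=(1,0).
\]
For $p,k\in\{1,\ldots,u_i\}$, substitution gives
\[
l_i^k(v_i^p)=1+\frac{(p-k)(p-k+1)}{p(2k-1)},\qquad
l_i^{u_i+1}(v_i^p)=\frac{u_i}{p}.
\]
A product of two consecutive integers is non-negative. Hence, for
$1\le p\le u_i$ and $1\le k\le u_i+1$,
\begin{equation}\label{One}
l_i^k(v_i^p)\ge1,\quad\text{with equality if } p\in\{k-1,k\}.
\end{equation}
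At the two unit vectors we have
\begin{equation}\label{Zero}
l_i^1(v_i^0)=0,\qquad l_i^{u_i+1}(v_i^{u_i+1})=0.
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.05cm,y=0.65cm]
\fill[gray!20] (1,7)--(1,6)--(2,3)--(3,2)--(7,2)--(7,7)--cycle;
\draw[->] (0,0)--(7.3,0) node[right] {$x_i$};
\draw[->] (0,0)--(0,7.4) node[above] {$y_i$};
\draw[dashed] (0,0)--(1.167,7) (0,0)--(4.667,7) (0,0)--(7,4.667);
\draw[thick] (1,7)--(1,6)--(2,3)--(3,2)--(7,2);
\draw[very thick,->] (0,0)--(0,1) node[left] {$v_i^0$};
\draw[very thick,->] (0,0)--(1,0) node[below] {$v_i^4$};
\fill (1,6) circle (2pt) node[right] {$v_i^1$};
\fill (2,3) circle (2pt) node[right=3pt] {$v_i^2$};
\fill (3,2) circle (2pt) node[below right] {$v_i^3$};
\node at (0.5,6.5) {\scriptsize $k=1$};
\node at (2.8,6.5) {\scriptsize $k=2$};
\node at (5.8,5.8) {\scriptsize $k=3$};
\node at (5.8,1) {\scriptsize $k=4$};
\end{tikzpicture}
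\caption{The cones spanned by $v_i^{k-1}$ and $v_i^k$ for $r=6$, $u_i=3$. In the
$k$th cone, the boundary of the shaded region lies on the line $l_i^k=1$.}
\label{Fig}
\end{figure}

\begin{proposition}\label{Ineq}
$D$ is the set of non-negative solutions of \eqref{F}.
\end{proposition}

\begin{proof}
The points of $V$ satisfy \eqref{F} by \eqref{One}. The coefficients in
\eqref{F} are non-negative, so all points of $D$ satisfy it too.

Conversely, let $(x,y)\ge0$ satisfy \eqref{F}. The vectors
$v_i^0,\ldots,v_i^{u_i+1}$ turn clockwise from the vertical axis to the
horizontal axis, so $(x_i,y_i)$ lies between two consecutive ones:
\begin{equation}\label{Expand}
(x_i,y_i)=\alpha_iv_i^{k_i-1}+\beta_iv_i^{k_i},\qquad
\alpha_i,\beta_i\ge0,\quad 1\le k_i\le u_i+1.
\end{equation}
This writes $(x,y)$ as a non-negative combination of the $2n$ vectors
\begin{equation}\label{Basis}
\LL(i,v_i^{k_i-1}),\quad \LL(i,v_i^{k_i}),\qquad i\in N,
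\end{equation}
each of which is either a point of $V$ or a coordinate unit vector. Take the
inequality of \eqref{F} with these indices $k_1,\ldots,k_n$. Among the vectors
\eqref{Basis}, its left-hand side is $1$ at the points of $V$, by \eqref{One},
and $0$ at the unit vectors, by \eqref{Zero}. So the inequality says exactly
that the multipliers of the points of $V$ have sum $\mu\ge1$. Discard the unit
vectors and divide by $\mu$. Neither step increases a coordinate, and the result
lies in $\conv(V)$. Hence $(x,y)\in D$.
\end{proof}

\subsection{The Description of $\conv(S^U)$}

Rahman and Mahajan state their theorem in terms of the set
\[
S^L=\left\{\LL(i,p,t): i\in N,\ p\in\Z_+,\ pt\ge r,\ t\ge\frac r{u_i}\right\}.
\]
We do not need $S^L$ for the linear description, but we prove both forms of the
result.

\begin{theorem}[Rahman and Mahajan \cite{RM}]\label{Main}
We have
\begin{align}
\conv(S^U)&=\left\{(x,y)\in\R^{2n}_+ : (x,y)\text{ satisfies \eqref{F}},\
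x\le u\right\}\label{FormA}\\
&=\left\{(x,y)\in\cl(\conv(S^L)) : x\le u\right\}.\label{FormB}
\end{align}
\end{theorem}

\begin{proof}
By Proposition~\ref{Ineq}, the set in \eqref{FormA} is the convex set
$\bar S=\{(x,y)\in D: x\le u\}$. Since $V\subseteq S^U$,
Proposition~\ref{Raise} gives $\bar S\subseteq\conv(S^U)$. Now let
$(x,y)\in S^U$, and put $\sigma=\sum_ix_iy_i\ge r$ and
$\lambda_i=x_iy_i/\sigma$. These weights are non-negative and sum to one. If
$\lambda_i>0$, then $x_i\in\{1,\ldots,u_i\}$ and
\[
\lambda_i\left(x_i,\frac r{x_i}\right)
=\left(\lambda_ix_i,\frac r\sigma\,y_i\right)\le(x_i,y_i).
\]
So $(x,y)$ dominates $\sum_{i:\lambda_i>0}\lambda_i\LL(i,x_i,r/x_i)\in\conv(V)$.
Thus $S^U\subseteq\bar S$, which proves \eqref{FormA}.

For \eqref{FormB}, we check that $C=\cl(\conv(S^L))$ equals $D$. A point
$\LL(i,p,t)\in S^L$ dominates $\LL(i,q,r/q)\in V$, where $q=\min\{p,u_i\}$. As
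$D$ is closed and convex by Proposition~\ref{Ineq}, we get $C\subseteq D$.
Conversely, let $e$ be the unit vector of $x_i$ or of $y_i$, and let
$v=\LL(i,u_i,r/u_i)$. Then $v+me\in S^L$ for every positive integer $m$. Hence,
for $z\in C$ and $\tau\ge0$,
\[
z+\tau e=\lim_{m\to\infty}
\left[\left(1-\frac\tau m\right)z+\frac\tau m\,(v+me)\right]\in C.
\]
Since $V\subseteq S^L$, it follows that $D\subseteq C$.
\end{proof}

The proof of \eqref{FormA} is constructive. In example \eqref{E}, take the point
$z=(5,2,\frac34,\frac{15}2)$. Its expansion \eqref{Expand} is
\[
(5,2)=\tfrac12(5,4)+\tfrac52(1,0),\qquad
\left(\tfrac34,\tfrac{15}2\right)=\tfrac14(1,20)+\tfrac14(2,10),
\]
so $\mu=\frac12+\frac14+\frac14=1$. Discarding the unit vector and then
overwriting $x_1$ by $5$, we obtain $z$ as a convex combination of points of
$S^U$:
\[
z=\tfrac12(5,4,0,0)+\tfrac14(5,0,1,20)+\tfrac14(5,0,2,10).
\]

\subsection{Facets Defined by The Inequalities}

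The theorem is now proved. Here and in Section~\ref{Sep} we record two further
uses of the vectors \eqref{Basis}.

\begin{corollary}
If $n\ge2$, every inequality in \eqref{F} defines a facet of $\conv(S^U)$.
\end{corollary}

\begin{proof}
Fix $k_1,\ldots,k_n$. The vectors \eqref{Basis} form a basis of $\R^{2n}$. Let
$W$ consist of those in $V$, and $T$ of the remaining unit vectors. By
\eqref{One} and \eqref{Zero}, the inequality is tight on the convex set
$G=\conv(W)+\cone(T)\subseteq D$, which has dimension $2n-1$. For each $i\in N$,
at least one of the two vectors in \eqref{Basis} lies in $W$. Choose one for
each $i$ and take their average. This point of $G$ has $x_i\le u_i/n<u_i$ for
all $i$. By Theorem~\ref{Main}, all points of $G$ near it lie in $\conv(S^U)$,
so the face defined by the inequality has dimension $2n-1$. All points of $D$
near it lie in $\conv(S^U)$ as well, so $\conv(S^U)$ has dimension $2n$.
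\end{proof}

\section{Separation in Closed Form}\label{Sep}

Rahman and Mahajan \cite[Section 5]{RM} separate \eqref{F} in linear time. They
treat $k$ as a real variable and distinguish cases by the first two derivatives
of $l_i^k(x_i,y_i)$ with respect to $k$. The expansion \eqref{Expand} gives the
best index directly.

\begin{proposition}
For any $(x,y)\ge0$, the left-hand side of \eqref{F} is smallest when
\[
k_i=\min\left\{u_i+1,\ \max\left\{1,\left\lceil\sqrt{rx_i/y_i}\,\right\rceil
\right\}\right\},\qquad i\in N,
\]
where we take $k_i=u_i+1$ if $y_i=0$.
\end{proposition}

\begin{proof}
The ratio $rs/t$ equals $p^2$ at $(s,t)=v_i^p$ for $0\le p\le u_i$, so
\eqref{Expand} holds with the stated $k_i$. By \eqref{One}, \eqref{Zero} and the
non-negativity of the coefficients, every form $l_i^k$ is at least $l_i^{k_i}$
at both $v_i^{k_i-1}$ and $v_i^{k_i}$. By linearity, the same is true at
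$(x_i,y_i)$.
\end{proof}

For the point $\omega$ of Section~\ref{Intro}, the two square roots are $10$ and
$12$. The rule returns $(k_1,k_2)=(6,7)$, which is the violated inequality
$5y_1+6y_2\ge20$.

\section{Concluding Remarks}

For a non-negative point with $x\le u$, one expansion in each coordinate plane
decides membership in $\conv(S^U)$. If the multipliers of the points of $V$ sum
to less than one, the indices of the expansion name a violated inequality.
Otherwise the multipliers, together with Proposition~\ref{Raise}, express the
point as a convex combination of feasible points.

A constraint $\sum_i\delta_ix_iy_i\ge r$ with all $\delta_i>0$ reduces to the
case treated here by rescaling $y_i$. The argument does not cover upper bounds
on $y$, which can make points of $V$ infeasible, or knapsack constraints on $x$,
under which Proposition~\ref{Raise} can fail.

\end{document}
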